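# Weingarten Maps and Identifiability of Independent Mechanism Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study nonlinear independent component analysis when the Jacobian of the mixing function has orthogonal columns. Buchholz, Besserve and Schölkopf conjectured that typical models of this kind are identifiable. We prove the conjecture, in the sense of Baire category, for smooth models with at least three sources. For generic source densities, we also characterize the mixing functions whose sources are determined by every open patch of the data: no pair of sources may trace out totally umbilic surfaces. This criterion holds in every ambient dimension. If, in addition, the level sets of one source have distinct principal curvatures, then only that source has to be generic, and all the others may be Gaussian.

## 1 Introduction

In representation learning, observations are commonly modeled as $x=f(s)$, where the hidden sources $s_1,\dots,s_d$ are independent and $f$ is an unknown mixing function. The model is identifiable if the distribution of $x$ determines the sources up to order and componentwise transformations. Linear mixtures are identifiable when at most one source is Gaussian [3]. General nonlinear mixtures are not [9, 13], so one has to observe auxiliary variables [12] or restrict $f$. This paper concerns independent mechanism analysis (IMA) [7], which requires the columns of the Jacobian of $f$ to be orthogonal. The training of variational autoencoders favors such decoders, and this has been proposed as the reason why they disentangle [16, 17].

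Such an explanation needs IMA to be identifiable. In [2, Section 4], the authors conjectured that this is the case for typical models, and left the precise formulation open. The difficulty is that the function class is infinite dimensional, and a second model fitting the data need not be close to the first. There are also many exceptions. For example, a smooth rotation invariant density is generated by polar coordinates around any axis [2, Proposition 1].

Several partial results are known. In [7, 6], the authors showed that IMA excludes certain classical spurious solutions. Identifiability was proved within the class of local isometries in [8], and within the class of conformal maps in [2]. For the full IMA class, [2] excluded analytic deformations that fix a neighborhood of the boundary. Support and sparsity conditions on the Jacobian are treated in [15], and analytic mixtures of sources with kinked densities in [14]. The preprint [19] also states identifiability results for orthogonal Jacobians, presented as a nonlinear extension of the linear theory. Our arguments do not use them.

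### 1.1 Our Contribution

We show that, for $d\ge3$ sources, identifiability is governed by the Weingarten maps of the level sets of the sources. Call a pair of sources *umbilic* if the ratio $\|\partial f/\partial s_i\|/\|\partial f/\partial s_j\|$ depends on no third source.

Firstly, for every IMA map and generic source densities, a spurious solution can mix sources only within umbilic pairs (Theorem 1). Conversely, an umbilic pair can always be mixed on a small patch (Theorem 2). Genericity is an explicit condition on $O(d^2)$ derivatives of a density. It holds, for example, for almost all weights of a Gaussian mixture with enough components.

Secondly, in the absence of umbilic pairs, a single generic source suffices if the Weingarten map of its level sets has simple spectrum. In the linear theory, by contrast, $d-1$ sources must be non-Gaussian.

Thirdly, for any fixed sources, including Gaussian ones, the identifiable IMA maps into $\mathbb R^d$ form a residual set (Theorem 3). This proves the conjecture of [2] for smooth models with $d\ge3$.

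**Outlines.** Section 2 sets up the model and the hypotheses. Section 3 proves the criterion and its converse. Section 4 applies it to typical mixing functions and to explicit models. Section 5 discusses the limits of the results. The appendix contains a perturbation argument.

## 2 Model Description

Throughout, $n\ge d\ge3$, and smooth means $C^\infty$. A *box* is a product of $d$ open intervals, possibly unbounded. Write $D_i=\partial/\partial s_i$. An *orthogonal map* is a smooth embedding $f:I\to\mathbb R^n$ of a box with $\langle D_if,D_jf\rangle=0$ for $i\ne j$. It induces on $I$ the metric
$$G=\sum_i H_i^2\,ds_i^2,\qquad H_i=\|D_if\|.$$

A *model* $(f,p)$ is an orthogonal map together with a smooth positive probability density $p(s)=\prod_ip_i(s_i)$ on $I$. A *relabeling* permutes the sources and applies a diffeomorphism to each of them. The model is *identifiable* if every model with the same distribution of $x$ is a relabeling of it.

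Let $e_k=H_k^{-1}D_k$ be the unit normal of the hypersurface $\{s_k=\text{const}\}$ in $(I,G)$. Its *Weingarten map* is $A_k(X)=-\nabla_Xe_k$. The following is Dupin's theorem [4].

**Proposition 1.** *For $i\neq k$, we have $A_ke_i=\kappa_{ki}e_i$, where $\kappa_{ki}=-H_k^{-1}D_k\log H_i$.*

*Proof.* The Christoffel symbols of a diagonal metric give
$$\nabla_{D_i}D_k=(D_k\log H_i)D_i+(D_i\log H_k)D_k. \tag{2.1}$$
Hence $\nabla_{D_i}e_k=H_k^{-1}(D_k\log H_i)D_i$. ∎

**Umbilic Pairs:** The pair $\{i,j\}$ is *umbilic* on an open set if $\kappa_{ki}=\kappa_{kj}$ there for all $k\ne i,j$. Geometrically, the $(s_i,s_j)$-surfaces are totally umbilic in $(I,G)$. Equivalently, $H_i/H_j$ is locally a function of $(s_i,s_j)$ alone. The notion applies to any orthogonal coordinate system and is invariant under relabeling. Our condition on $f$ is:

> **(W)** No pair is umbilic on a nonempty open set.

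**Generic Sources:** Set $N=64d^2$, and let $\sigma_i=p_i'/p_i$ be the score. Let $K_i(s)$ be the countable field generated over $\mathbb Q$ by the values at $s$ of $H_1,\dots,H_d$, of the $p_j$ with $j\ne i$, and of all their derivatives. Source $i$ is *generic* if, for every $s\in I\cap\mathbb Q^d$, the numbers
$$\sigma_i(s_i),\ \sigma_i'(s_i),\ \dots,\ \sigma_i^{(N)}(s_i) \tag{2.2}$$
are algebraically independent over $K_i(s)$. The excluded vectors (2.2) form a Lebesgue null subset of $\mathbb R^{N+1}$.

**Example 1.** Fix $f$ and the other sources. For any smooth positive density $p_i^0$, let
$$p_i(x)\propto p_i^0(x)\exp\Big(\sum_{l=1}^{N+1}\theta_l\tanh^l x\Big).$$
The vector (2.2) is an affine function of $\theta$. This function is invertible, since a polynomial of degree at most $N+1$ whose first $N+1$ derivatives vanish at a point is constant. Hence source $i$ is generic for almost every $\theta$. If every source is perturbed in this way, Fubini's theorem shows that all are generic for almost all parameters.

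The same holds for almost all weights of a mixture of $N+2$ Gaussians with distinct means and a common variance. Their Wronskian does not vanish, so the map from the weights to (2.2) is a diffeomorphism onto its image.

**Unmixings:** An *unmixing* is a smooth chart $t=(t_1,\dots,t_d)$ on an open subset of $I$ such that $G$ is diagonal in $t$ and
$$p=|\det(\partial t/\partial s)|\prod_j\tilde p_j(t_j)$$
for some smooth positive functions $\tilde p_j$. It is *trivial* if its Jacobian is everywhere monomial, that is, has one nonzero entry in each row and column. The model is *strongly identifiable* if every unmixing, on every open set, is trivial.

**Proposition 2.** *Let $(f,p)$ be strongly identifiable, and let $(g,\tilde p)$ be a model with the same distribution of $x$. Relabel both so that the sources are uniform on $C=(0,1)^d$. Then $g^{-1}\circ f$ is defined on an open set of full measure and has a monomial Jacobian there. If $g(C)\subseteq f(C)$, or if $Df$ is unbounded near every point of $\partial C$, then $g$ is a relabeling of $f$.*

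*Proof.* Both images are locally closed and dense in the support of $x$, so both are open in it. Therefore $t=g^{-1}\circ f$ is defined and smooth on an open set of full measure. It is an unmixing, hence trivial.

Let $U$ be a component of its domain. Locally, each $t_j$ is a function of one source, and the product of the derivatives of these functions is $\pm1$. So the derivatives are constant, and $t$ agrees on $U$ with an affine map $\alpha$. The set $B=\alpha^{-1}(C)$ is a box of volume one. The identity $f=g\circ\alpha$ passes to limits, so $U$ is open and closed in $B\cap C$. Thus $U=B\cap C$.

If $B\subseteq C$, then $B=C$ and we are done. Otherwise $B$ contains a point $b\in\partial C$, and $Df$ is bounded near $b$. Moreover, $g(\alpha(b))=\lim_{s\to b}f(s)$ is not in $f(C)$, because $f$ is an embedding. Each hypothesis excludes this case. ∎

**Remark 1.** The inclusion $g(C)\subseteq f(C)$ is automatic if the image of $f$ is closed, or if $n=d$ and the image is the interior of its closure. In these cases strong identifiability implies identifiability.

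## 3 Identifiability

### 3.1 Algebraic Modeling

Assume that source 1 is generic, and let $t$ be an unmixing. Working locally and composing each $t_j$ with a primitive of $\tilde p_j$, we may assume
$$\sum_iH_i^{-2}D_it_j\,D_it_k=0\quad(j\ne k),\qquad \det(\partial t/\partial s)=\pm p_1\cdots p_d. \tag{3.1}$$
We want to differentiate these equations with respect to $p_1$. No family of solutions is available, so we differentiate algebraically, using Kähler differentials as in [1, 10].

Let $\mathcal R$ be the countable ring of functions generated over $\mathbb Q$ by the $H_i,p_i,t_j$ and all their derivatives. Call a point *regular* if every element of $\mathcal R$ that vanishes there vanishes in a neighborhood. The boundary of a zero set is nowhere dense, so regular points are dense by Baire's theorem.

Fix a regular point $s^*$. The germs of the quotients $a/b$ with $a,b\in\mathcal R$ and $b(s^*)\ne0$ form a field $F$. Its nonzero elements do not vanish at $s^*$. Let $K$ be the subfield generated by $H_1,\dots,H_d,p_2,\dots,p_d$ and their derivatives. Both fields are stable under the $D_i$.

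Let $\Omega$ be the $F$-vector space of Kähler differentials of $F$ over $K$. Let $\delta:F\to\Omega$ be the universal derivation, which vanishes on $K$. We use two standard facts.

- In characteristic zero, elements that are algebraically independent over $K$ have linearly independent differentials [5, Theorem 16.14].
- Since $D_iK\subseteq K$, the formula $D_i(a\,\delta b)=(D_ia)\,\delta b+a\,\delta(D_ib)$ defines commuting additive operators on $\Omega$ [10].

It follows that the vector fields $\partial_j=\partial/\partial t_j=\sum_i(\partial s_i/\partial t_j)D_i$ act on $\Omega$, commute, and obey the Leibniz rule. Set
$$Y_j=\delta t_j,\quad Z_j=\partial_jY_j,\quad u=\frac{\delta p_1}{p_1},\quad \lambda_j=\|\nabla t_j\|_G^2,\quad \xi_j=\frac{\partial s_1}{\partial t_j}.$$
Apply $\delta$ to (3.1). Since $\nabla t_j=\lambda_j\partial_j$, we obtain
$$\lambda_k\partial_kY_j+\lambda_j\partial_jY_k=0\quad(j\ne k),\qquad u=\sum_jZ_j. \tag{3.2}$$
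With $u=0$, these are the equations of an infinitesimal deformation, as studied in [2]. Here $u$ carries the genericity of the source.

**Lemma 1.** *The elements $u_l=D_1^lu$ satisfy $\partial_ju_l=\xi_ju_{l+1}$, and $u_0,\dots,u_N$ are linearly independent over $F$.*

*Proof.* We have $D_iu=0$ for $i\ne1$, which gives the first claim. Also $u_{l+1}=\delta\sigma_1^{(l)}$.

Suppose that $\sigma_1,\dots,\sigma_1^{(N)}$ satisfy a nontrivial algebraic relation over $K$. After clearing denominators, it holds on a neighborhood of $s^*$ on which one of its coefficients has no zero. Evaluation at a rational point contradicts genericity. Hence $u_1,\dots,u_{N+1}$ are linearly independent.

If some $u_l$ with $l\le N$ lay in the span of $u_0,\dots,u_{l-1}$, this span would be stable under $D_1$. It would then contain $N+1$ independent vectors, which is impossible. ∎

Our aim is to show that if $\xi_1\xi_2\ne0$, then $\xi_k=0$ and $\partial_k(\lambda_1/\lambda_2)=0$ for every $k\ge3$. By symmetry it suffices to treat $k=3$. **Until the end of Lemma 6 we assume $\xi_1\xi_2\neq0$.** The indices $a,b,c$ range over $\{1,2,3\}$.

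### 3.2 Order Estimates

The main obstacle is that Lemma 1 controls only finitely many derivatives of $u$. We first show that all relevant derivatives are generated by one operator from a space of dimension $O(d)$.

For $i\ne j$, put $W_{ij}=F\partial_iY_j=F\partial_jY_i$. For distinct $i,j,k$, put $S_k=\lambda_i\lambda_j\partial_i\partial_jY_k$, and define $S_i,S_j$ likewise. Applying $\lambda_i\partial_i$ to the first equation of (3.2) gives $S_j+S_k\in W_{jk}$. Solving the three such relations for $S_k$ yields
$$\partial_i\partial_jY_k\in W_{ij}+F\partial_iY_k+F\partial_jY_k. \tag{3.3}$$
The right side equals $W_{ij}+W_{ik}+W_{jk}$, so by symmetry it also contains $\partial_kW_{ij}$. Applying $\partial_k$ to (3.3) therefore gives
$$\partial_i\partial_jZ_k\in W_{ij}+F\partial_iY_k+F\partial_jY_k+F\partial_iZ_k+F\partial_jZ_k. \tag{3.4}$$

From now on, derivatives are taken only with respect to $\partial_1,\partial_2,\partial_3$. Let $V\subseteq\Omega$ be spanned by

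- the derivatives of order $0,1,2$ of $Y_1,Y_2,Y_3$;
- the derivatives of order $0,1$ of $Y_k$ and $Z_k$, for $k>3$.

By (3.2) and (3.3), the three orders in the first group contribute at most $3$, $6$ and $9$ dimensions. Hence
$$r:=\dim V\le18+8(d-3),\qquad r(r+3)\le N.$$
Note that $u$ and its first derivatives lie in $V$.

Choose nonzero rationals $\gamma_1,\gamma_2,\gamma_3$ such that $\xi:=\sum_a\gamma_a\xi_a\ne0$ and $\lambda_a\gamma_b^2\ne\lambda_b\gamma_a^2$ for $a\ne b$. Set
$$\partial=\sum_a\gamma_a\partial_a,\qquad Q=\partial_1\partial_2\partial_3,\qquad V_m=\operatorname{span}_F\{\partial^lv:v\in V,\ l\le m\}.$$
By Lemma 1, the vectors $u,\partial u,\dots,\partial^Nu$ are independent, and
$$\partial_au=(\xi_a/\xi)\,\partial u. \tag{3.5}$$

**Lemma 2.** *We have $\partial_aV\subseteq V_1$ and $QV\subseteq V_2$.*

*Proof.* Write $\equiv$ for congruence modulo $V_1$. Let $x$ be $Y_k$ or $Z_k$ with $k>3$. By (3.3) and (3.4), $\partial_a\partial_bx\in V$ for $a\ne b$. Hence $\gamma_a\partial_a^2x\equiv\partial\partial_ax\equiv0$.

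Next let $\{a,b,c\}=\{1,2,3\}$ and $\omega=\partial_bY_a$. By (3.3), all first derivatives of $\partial_c\omega$ lie in $V$. So the congruences $\partial\partial_a\omega\equiv\partial\partial_b\omega\equiv0$ read
$$\gamma_a\partial_a^2\omega+\gamma_b\partial_a\partial_b\omega\equiv0,\qquad \gamma_a\partial_a\partial_b\omega+\gamma_b\partial_b^2\omega\equiv0.$$
By (3.5), all second derivatives of $u$ lie in $F\partial u+F\partial^2u\subseteq V_1$. Together with (3.2)–(3.4), this gives
$$0\equiv\partial_a\partial_bu\equiv\partial_a^2\omega-(\lambda_b/\lambda_a)\partial_b^2\omega.$$
These three congruences form a nonsingular system, by the choice of the $\gamma_a$. Thus all second derivatives of $\omega$ lie in $V_1$. The only remaining third derivatives are $\partial_a^3Y_a\equiv\partial_a^2u\equiv0$. This proves $\partial_aV\subseteq V_1$, and hence $\partial_aV_m\subseteq V_{m+1}$.

Finally, (3.3) and (3.4) give $QY_a\in V$, and $QY_k,QZ_k\in V_1$ for $k>3$. So $Q$ sends the spanning elements of $V$ into $V_2$. The Leibniz rule extends this to all of $V$. ∎

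We now discard the relations of high order, in such a way that the order of $\partial^lu$ grows forever. The argument is a simple form of completion to involution [18].

**Lemma 3.** *There is an $F$-vector space $\Lambda$, with commuting operators $\partial_1,\partial_2,\partial_3$ obeying the Leibniz rule, and with subspaces $V=\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ whose union is $\Lambda$, such that the following hold.*

1. *Every linear relation in $\Omega$ among derivatives of order at most three of elements of $V$ also holds in $\Lambda$.*
2. *We have $\partial_a\Lambda_m\subseteq\Lambda_{m+1}$ and $Q\Lambda_m\subseteq\Lambda_{m+2}$.*
3. *Put $\operatorname{ord}x=\min\{m:x\in\Lambda_m\}$ for $x\neq0$, and $\operatorname{ord}0=-\infty$. There is an integer $l_0$ with $\operatorname{ord}(\partial^lu)=l+l_0$ for all large $l$.*

*Proof.* Let $v_1,\dots,v_r$ be a basis of $V$. Let $\Phi$ be the free left module on $\mathbf v_1,\dots,\mathbf v_r$ over the ring $F[\partial]$ of differential operators, and let $\Phi_m$ consist of the elements of order at most $m$. Let $\pi:\Phi\to\Omega$ send $\mathbf v_i$ to $v_i$, and put $R_m=\Phi_m\cap\ker\pi$.

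By Lemma 2, we can choose $T_a\mathbf v_i\in\Phi_1$ with image $\partial_av_i$. Extend $T_a$ additively by
$$T_a(\varphi\,\partial^l\mathbf v_i)=(\partial_a\varphi)\,\partial^l\mathbf v_i+\varphi\,\partial^lT_a\mathbf v_i\qquad(\varphi\in F).$$
Then $T_a$ obeys the Leibniz rule, commutes with $\partial$, maps $\Phi_m$ into $\Phi_{m+1}$, and satisfies $\pi T_a=\partial_a\pi$.

Let $L_m\subseteq F^r$ be the space of coefficient vectors of $\partial^m$ in elements of $R_m$. These spaces increase with $m$, so $L_q=L_{q+1}$ for some $q$ with $3\le q\le r+3$. Choose $b_1,b_2,\ldots\in R_q$ whose coefficients of $\partial^q$ form a basis of $L_q$, and set
$$R'=R_q+\operatorname{span}_F\{\partial^lb_i:l\ge1\}.$$
Subtracting a combination of the $\partial b_i$ shows that $R_{q+1}\subseteq R'$. Since $\partial$ and $T_a$ map $R_q$ into $R_{q+1}$, the space $R'$ is stable under $\partial$ and the $T_a$.

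Let $\Lambda=\Phi/R'$, and let $\Lambda_m$ be the image of $\Phi_m$. The operators $[T_a,T_b]$ and $\sum_a\gamma_aT_a-\partial$ are $F[\partial]$-linear and send each $\mathbf v_i$ into $R_2$. So they vanish on $\Lambda$, and we may write $\partial_a$ for $T_a$.

The induced map $\Lambda\to\Omega$ is injective on $\Lambda_q\supseteq\Lambda_3$, which proves (1). In particular, $Q\Lambda_0\subseteq\Lambda_2$ by Lemma 2, and (2) follows from the Leibniz rule.

For $m\ge q$, the coefficients of $\partial^m$ in $R'\cap\Phi_m$ form exactly $L_q$. Hence $\Lambda_m/\Lambda_{m-1}\cong F^r/L_q$, and $\partial$ induces the identity between consecutive quotients. Thus $\operatorname{ord}x\ge q$ implies $\operatorname{ord}(\partial x)=\operatorname{ord}x+1$.

Now $\dim\Lambda_{q-1}\le rq\le N$. The vectors $u,\dots,\partial^Nu$ are independent in $\Lambda$, because their images in $\Omega$ are. So one of them has order at least $q$, and (3) follows. ∎

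Lemmas 4–6 are computations in $\Lambda$. The instances of (3.2)–(3.5) that they use hold there by Lemma 3(1).

Let $P$ be a product of $l$ operators $\partial_a$, each with $\xi_a\ne0$. By (3.5), $Pu$ is a nonzero multiple of $\partial^lu$ plus a combination of lower $\partial$-derivatives of $u$. Therefore
$$\operatorname{ord}(Pu)=l+l_0\qquad\text{for large }l. \tag{3.6}$$

**Lemma 4.** *We have $\xi_3=0$.*

*Proof.* Otherwise (3.6) gives $\operatorname{ord}(Q^mu)=3m+l_0$ for large $m$. But Lemma 3(2) gives $\operatorname{ord}(Q^mu)\le2m$. ∎

To detect umbilicity, we need a notion of order for which $\partial_1$ and $\partial_2$ can be cancelled. The following is an elementary substitute for microlocalization. Define
$$\nu(x)=\lim_{m\to\infty}\big(\operatorname{ord}((\partial_1\partial_2)^mx)-2m\big)\in\mathbb Z\cup\{-\infty\}.$$
The limit exists because the sequence is nonincreasing.

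**Lemma 5.** *Each set $\{\nu\le l\}$ is an $F$-subspace. We have $\nu(\partial_ax)\le\nu(x)+1$, with equality for $a=1,2$. Moreover, $\nu(u)$ is finite.*

*Proof.* Closure under addition is clear. Suppose that $\operatorname{ord}((\partial_1\partial_2)^{m_0}x)\le2m_0+l$, and let $\varphi\in F$. Then $(\partial_1\partial_2)^m(\varphi x)$ is a combination of the $\partial_1^i\partial_2^jx$ with $i,j\le m$. If $i,j\ge m_0$, such a term has order at most $2m+l$. Otherwise its order is at most $m+m_0+\operatorname{ord}x$, which is also at most $2m+l$ for large $m$. Hence $\nu(\varphi x)\le l$.

The inequality for $\partial_a$ follows from Lemma 3(2). Since $\nu(\partial_1\partial_2x)=\nu(x)+2$, it is an equality for $a=1,2$. Finally, $\nu(u)=l_0$ by (3.6). ∎

**Lemma 6.** *The ratio $w=\lambda_1/\lambda_2$ satisfies $\partial_3w=0$.*

*Proof.* By (3.2),
$$\partial_2Y_1=-w\,\partial_1Y_2,\qquad \partial_3Y_a=-(\lambda_a/\lambda_3)\,\partial_aY_3\quad(a=1,2). \tag{3.7}$$
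Hence $\nu(Y_1)=\nu(Y_2)=:\nu_0$. For $k\ge3$, relation (3.3) with $(i,j)=(1,2)$ gives
$$\nu(Y_k)+2\le\max\{\nu_0+1,\ \nu(Y_k)+1\},$$
so $\nu(Y_k)\le\nu_0-1$. In the same way, (3.4) gives $\nu(Z_k)\le\nu_0-1$. Therefore $\nu(u)\le\nu_0+1$, and $\nu_0$ is finite.

Write $O_l$ for any element with $\nu\le\nu_0+l$. Thus $Y_1,Y_2=O_0$ and $Y_3=O_{-1}$, and
$$u=\partial_1Y_1+\partial_2Y_2+O_{-1}. \tag{3.8}$$
Let $\Delta=w\partial_1^2+\partial_2^2$. Lemma 4 gives $\partial_3u=0$. Applying $\partial_3$ to (3.8) and using (3.7), we get
$$\Delta Y_3=O_0. \tag{3.9}$$
Applying $\partial_3$ to the first equation of (3.7) and using the second, we get
$$(\partial_3w)\,\partial_1Y_2=2(\lambda_1/\lambda_3)\,\partial_1\partial_2Y_3+O_0.$$

Suppose that $\partial_3w\ne0$. Cancelling $\partial_1$ gives $Y_2=\varphi\,\partial_2Y_3+O_{-1}$ for some $\varphi\in F$. With (3.9), this yields $\Delta Y_2=O_1$. Now (3.7) and (3.8) give
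$$\partial_2u=-w\partial_1^2Y_2+\partial_2^2Y_2+O_1=2\partial_2^2Y_2+O_1.$$
So $u=2\partial_2Y_2+O_0$. Consequently $\nu(u)=\nu_0+1$ and
$$\Delta u=2\partial_2\Delta Y_2+O_2=O_2.$$
On the other hand, $\partial_2u=(\xi_2/\xi_1)\partial_1u$ implies
$$\Delta u=(w+\xi_2^2/\xi_1^2)\,\partial_1^2u+O_2.$$
The coefficient is positive, and $\nu(\partial_1^2u)=\nu_0+3$. This is a contradiction. ∎

### 3.3 The Criterion

Equalities in $F$ are equalities of germs. Lemmas 4 and 6 therefore give the following nonlinear counterpart of the Darmois–Skitovich theorem used in [3].

**Proposition 3.** *Let source $i$ be generic, and let $t$ be an unmixing. Near each regular point, $s_i$ is either a function of one coordinate $t_j$, or a function of two coordinates that form an umbilic pair of the system $t$.*

Combining this with Proposition 1, we reach the main result.

**Theorem 1.** *Let $(f,p)$ be a model with $n\ge d\ge3$.*

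1. *Suppose that all sources are generic. At every point, the Jacobian of any unmixing is, up to permutations of rows and columns, block diagonal with blocks of size one or two. If $f$ satisfies (W), the model is strongly identifiable.*
2. *Suppose that $f$ satisfies (W), that $A_1$ has $d-1$ distinct eigenvalues on a dense set, and that source 1 is generic. Then the model is strongly identifiable, with no further condition on the other sources.*

*Proof.* (1) Let $e'_1,\dots,e_d'$ be the unit coordinate vectors of an unmixing $t$. The orthogonal matrix $(\langle e_i,e'_j\rangle)$ has the same zero pattern as $(\partial s_i/\partial t_j)$. By Proposition 3 and continuity, each row has at most two nonzero entries at every point.

Suppose that row $i$ has support $\{j,k\}$ at some point. Column $j$ is a unit vector, so it has a nonzero entry in another row $i'$. By orthogonality, row $i'$ also has support $\{j,k\}$, and all other rows vanish in these two columns. This proves the block structure.

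Such a block persists on an open set, where $(s_i,s_{i'})$ and $(t_j,t_k)$ are functions of each other. Near a regular point of this set, $\lambda_j/\lambda_k$ depends only on $(t_j,t_k)$. Hence so does
$$\frac{H_{i'}^2}{H_i^2}=\frac{\lambda_j(\partial_js_i)^2+\lambda_k(\partial_ks_i)^2}{\lambda_j(\partial_js_{i'})^2+\lambda_k(\partial_ks_{i'})^2}.$$
So $\{i,i'\}$ is umbilic on an open set. Under (W), all blocks therefore have size one.

(2) By continuity, it suffices to prove triviality near each regular point at which $A_1$ has simple spectrum. Near such a point, consider any orthogonal coordinate system that has the level sets of $s_1$ as coordinate hypersurfaces. By Proposition 1, its other coordinate directions are the eigendirections of $A_1$. So it is locally a relabeling of $s$. This settles the case where $s_1$ is a function of one $t_j$.

In the remaining case, we may assume that $s_1=s_1(t_1,t_2)$ and
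$$G=\lambda_1^{-1}\big(dt_1^2+w(t_1,t_2)\,dt_2^2\big)+\sum_{k\ge3}\lambda_k^{-1}dt_k^2.$$
Choose $z(t_1,t_2)$, with $dz\ne0$, constant along the gradient lines of $s_1$ for the metric $dt_1^2+w\,dt_2^2$. Then $(s_1,z,t_3,\dots,t_d)$ is an orthogonal system whose first two coordinates form an umbilic pair. By the previous paragraph, it is a relabeling of $s$. This contradicts (W). ∎

Condition (W) cannot be weakened.

**Theorem 2.** *If (W) fails, then $(f,p)$ is not strongly identifiable for any $p$. Consequently, a model with generic sources is strongly identifiable if and only if (W) holds.*

*Proof.* Let $\{1,2\}$ be umbilic on a small box. There
$$G=H_2^2G_0+\sum_{k\ge3}H_k^2ds_k^2,$$
where $G_0$ is a diagonal metric in $(s_1,s_2)$ alone. Let $\beta=p_1p_2\,ds_1\wedge ds_2$. For a function $y(s_1,s_2)$, put $X=\nabla y/\|\nabla y\|^2$ with respect to $G_0$, and consider the equation
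$$d(\iota_X\beta)=0.$$
It is quasilinear of second order. Its principal symbol is a nonzero multiple of $\|\zeta\|^2-2\langle\zeta,dy\rangle^2/\|dy\|^2$. So it is strictly hyperbolic, with characteristic covectors at angle $\pi/4$ to $\pm dy$.

On a line $\{s_1=\text{const}\}$, prescribe smooth Cauchy data for which $dy$ makes the angle $\pi/6$ with $ds_1$ at some point. A smooth noncharacteristic Cauchy problem for a strictly hyperbolic quasilinear equation has a smooth local solution [20, Chapter 16].

For this solution, write $\iota_X\beta=dz$. Then $dz(X)=0$ and $dy\wedge dz=\beta$. Hence $(y,z,s_3,\dots,s_d)$ is an unmixing, and $y$ depends on both $s_1$ and $s_2$. ∎

### 3.4 Comparison with Other Results

The radial examples of [2] show that orthogonality, independence and non-Gaussianity do not imply identifiability, so some further hypothesis is needed. In the theorems for isometries and conformal maps [8, 2], the competing model must belong to the same subclass. In the deformation theorem of [2], it must be joined to the true model by an analytic path and agree with it near the boundary. In [14], the mixing functions are analytic and the densities have kinks.

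The hypotheses of Theorem 1 concern only the true model. The competitor may be any smooth IMA model, and all densities may be analytic.

## 4 Applications

### 4.1 Typical Mixing Functions

Let $n=d$. Give the space $\mathcal O$ of orthogonal maps on a box the topology of locally uniform convergence of all derivatives. Orthogonality is a closed condition, and being an embedding on a given compact box is an open one. Hence $\mathcal O$ is a Polish space, and its residual subsets are dense.

**Theorem 3.** *Let $n=d\ge3$, and let $p$ be any smooth positive product density, for instance the standard Gaussian. The maps $f$ for which $(f,p)$ is both identifiable and strongly identifiable form a residual subset of $\mathcal O$.*

*Proof.* After a fixed relabeling, we may take $p=1$ on $C=(0,1)^d$. Let $\mathcal P$ be the Polish space of product densities that are smooth and positive on $\overline C$, with the $C^\infty$ topology.

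By Lemma 8 in the appendix, (W) holds on a residual subset of $\mathcal O$.

Next fix $i$, a rational point $s$, and a polynomial in the entries of (2.2) whose coefficients are rational polynomials in the generators of $K_i(s)$. Consider the pairs in $\mathcal O\times\mathcal P$ for which this polynomial vanishes although some coefficient is nonzero. This set is locally closed. It has empty interior by the perturbation in Example 1, so it is nowhere dense. There are countably many such sets. By Theorem 1, the strongly identifiable pairs are therefore residual in $\mathcal O\times\mathcal P$.

For $\rho\in\mathcal P$, let $h_\rho$ be its coordinatewise distribution function. The map $(f,\rho)\mapsto(f\circ h_\rho^{-1},\rho)$ is a homeomorphism of $\mathcal O\times\mathcal P$. It sends the strongly identifiable pairs onto $\mathcal S\times\mathcal P$, where $\mathcal S$ is the set of maps $f$ with $(f,1)$ strongly identifiable. By the Kuratowski–Ulam theorem, a residual subset of a product of Polish spaces has a residual section [11, Theorem 8.41]. Hence $\mathcal S$ is residual.

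Finally, fix an integer $M$ and a rational open ball $B$ meeting $\partial C$. The condition $\sup_{B\cap C}\|Df\|>M$ is open. It is also dense, since one coordinate can be reparametrized steeply on a tiny interval close to an endpoint. So for a residual set of maps, $Df$ is unbounded near every boundary point. Proposition 2 completes the proof. ∎

### 4.2 Explicit Models

**Confocal Quadrics:** Let $-\infty=a_0<a_1<\dots<a_d$ and $s_i\in(a_{i-1},a_i)$. The classical elliptic coordinates on the open positive orthant are given by
$$f_l(s)^2=\frac{\prod_i(a_l-s_i)}{\prod_{m\ne l}(a_l-a_m)},\qquad H_i^2=\frac{\prod_{k\ne i}|s_i-s_k|}{4\prod_l|a_l-s_i|}.$$
For distinct $i,j,k$,
$$2D_k\log(H_i/H_j)=\frac1{s_k-s_i}-\frac1{s_k-s_j}\ne0.$$
Thus every Weingarten map has simple spectrum. By Theorem 1(2) and Remark 1, the model is identifiable as soon as any one source is generic.

**A Manifold with Gaussian Sources:** Define $f:\mathbb R^d\to\mathbb R^d\times\mathbb C^{2d-2}$ by
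$$f(s)=\Big(s,\ \big(l\,s_1e^{\sqrt{-1}\,s_l}\big)_{l=2}^d,\ \big(s_le^{\sqrt{-1}\,s_1}\big)_{l=2}^d\Big).$$
This is an orthogonal map with closed image, and
$$H_1^2=1+\sum_{l\ge2}(l^2+s_l^2),\qquad H_l^2=2+l^2s_1^2\quad(l\ge2).$$
The map $A_1$ has simple spectrum where $s_1\ne0$. Moreover, $D_k\log(H_1/H_j)=s_k/H_1^2$ for distinct $j,k\ge2$. Hence (W) holds. Let $s_2,\dots,s_d$ be standard Gaussian, and let $s_1$ be the Gaussian mixture of Example 1. The model is then identifiable for almost all mixture weights.

## 5 Discussions and Future Works

We proved that typical smooth IMA models with at least three sources are identifiable. For generic sources, umbilic pairs are the only obstruction to identifiability from patches. Our results have three limits.

**Umbilic Pairs.** Theorem 2 gives spurious solutions on a patch, and we do not claim that they extend to the whole support. With two sources the only pair is vacuously umbilic, so this paper makes no identifiability claim for $d=2$.

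**Exceptional Sources.** Proposition 3 fails without genericity, as rotations of a Gaussian show. We do not know how far genericity can be relaxed under (W), and we have not optimized the order $64d^2$.

**Stability.** All maps and densities here are smooth, and the distribution is known exactly. Estimation from samples would need a quantitative form of Proposition 3.

## Appendix A. Perturbation of Orthogonal Maps

Let $f$ be an orthogonal map into $\mathbb R^d$, and put $\Gamma_{ij}=D_j\log H_i$. By (2.1), $D_iD_jf=\Gamma_{ij}D_if+\Gamma_{ji}D_jf$ for $i\ne j$. For distinct $i,j,k$, compare the $D_if$-components of $D_k(D_iD_jf)$ and $D_i(D_jD_kf)$. This gives Lamé's equations
$$D_k\Gamma_{ij}=\Gamma_{ij}\Gamma_{jk}+\Gamma_{ik}\Gamma_{kj}-\Gamma_{ij}\Gamma_{ik}. \tag{A.1}$$
The next lemma goes back to Darboux [4]. We include a proof because we need the solution on a whole box.

**Lemma 7.** *Let $f$ be defined near a compact box containing $0$. For every $c\in\mathbb R^d$, the system*
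$$D_j\mu_i=\Gamma_{ij}(\mu_j-\mu_i)\qquad(i\ne j) \tag{A.2}$$
*has a smooth solution on the box with $\mu(0)=c$.*

*Proof.* Let $s^{i,\tau}$ be $s$ with all coordinates except $s_i$ multiplied by $\tau$. Consider the equation
$$\mu_i(s)=c_i+\int_0^1\sum_{j\ne i}s_j\big[\Gamma_{ij}(\mu_j-\mu_i)\big](s^{i,\tau})\,d\tau.$$
In the norm $\|\mu\|=\sup_s e^{-M\|s\|_1}|\mu(s)|$, the integral operator has norm $O(1/M)$. It is therefore a contraction for large $M$. After differentiation, the terms of top order satisfy the same bound. So for each $m$, it is also a contraction in the norm $\sum_{|\alpha|\le m}\eta^{|\alpha|}\|D^\alpha\mu\|$ when $\eta$ is small. Hence the fixed point is smooth.

Put $E_{ij}=D_j\mu_i-\Gamma_{ij}(\mu_j-\mu_i)$. The homotopy formula of the Poincaré lemma, applied in the variables other than $s_i$, gives
$$E_{ij}(s)=\int_0^1\tau\sum_{k\ne i,j}s_k\,(D_kE_{ij}-D_jE_{ik})(s^{i,\tau})\,d\tau.$$
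By (A.1),
$$D_kE_{ij}-D_jE_{ik}=\Gamma_{ik}(E_{kj}-E_{ij})-\Gamma_{ij}(E_{jk}-E_{ik}).$$
Thus $\|E\|\le O(1/M)\|E\|$, and so $E=0$. ∎

**Lemma 8.** *Fix $s^0\in(0,1)^d$ and distinct $i,j,k$. The condition $\Gamma_{ik}(s^0)\ne\Gamma_{jk}(s^0)$ is open and dense among orthogonal maps $(0,1)^d\to\mathbb R^d$. Hence (W) holds on a residual set.*

*Proof.* Openness is clear. For density, first precompose $f$ with a slight contraction toward $s^0$. We may then assume that $f$ is an embedding near the closed cube. Small perturbations remain embeddings of that cube. Translate so that $s^0=0$ and $f(0)=0$.

For small $b\in\mathbb R^d$, the Möbius map
$$x\mapsto\frac{x+\|x\|^2b}{1+2\langle b,x\rangle+\|b\|^2\|x\|^2}$$
is close to the identity, and its conformal factor is the reciprocal of the denominator. Composing with it changes $\Gamma_{ik}(0)$ by $-2\langle b,D_kf(0)\rangle$. So we may assume $\Gamma_{ik}(0)\ne0$.

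Suppose that still $\Gamma_{ik}(0)=\Gamma_{jk}(0)$. We apply a Combescure transformation [4]. Solve (A.2) with $\mu_i(0)=1$ and $\mu_l(0)=0$ for $l\ne i$. For $l\ne m$, the expression
$$D_m(\mu_lD_lf)=\mu_m\Gamma_{lm}D_lf+\mu_l\Gamma_{ml}D_mf$$
is symmetric in $l$ and $m$. So there is a map $\psi$ with $D_l\psi=\mu_lD_lf$ for all $l$.

For small $\varepsilon\neq0$, the map $f+\varepsilon\psi$ is orthogonal, with
$$\widetilde H_l=(1+\varepsilon\mu_l)H_l,\qquad \widetilde\Gamma_{lk}=\Gamma_{lk}\,\frac{1+\varepsilon\mu_k}{1+\varepsilon\mu_l}\quad(l\ne k).$$
At the origin, $\widetilde\Gamma_{ik}=\Gamma_{ik}/(1+\varepsilon)\ne\Gamma_{jk}=\widetilde\Gamma_{jk}$. This proves density. Intersecting over all rational $s^0$ and all triples gives the last claim. ∎
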